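\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}
\def\eps{\epsilon}

\title{Learning beyond marginals pays off!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
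\maketitle

\begin{abstract}
The cost of learning a quantum state depends both on its circuit complexity and on the measurements at hand. Yu and Wei showed that an $n$-qubit state prepared by a depth-$D$ circuit, with light cones of size $k$, can be learned to error $\eps$ from $\widetilde{\cO}(10^k n^2/\eps^4)$ random Pauli measurements. We show that $\widetilde{\cO}((3/2)^k n^2D/\eps^2)$ of the same measurements suffice, and that every nonadaptive Pauli protocol needs $\Omega((3/2)^k n/(k\eps^2))$. The base $3/2$ and the power of $\eps$ are therefore optimal. At constant depth we determine the sample complexity up to a constant factor: it is $\Theta(n/\eps^2)$ on the chain and the square lattice, and $\Theta(n\log n/\eps^2)$ without geometric constraints. For states of polynomial circuit complexity it is $\widetilde\Theta((3/2)^n/\eps^2)$. Testing for constant depth is harder than learning, and takes $\widetilde\Theta(n/\eps^4)$ Pauli measurements at inverse-polynomial precision. Our main tool is an inequality for pure states: up to a constant factor, no pair is harder to separate by random Pauli measurements than two GHZ states.
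\end{abstract}

\section{Introduction}

Tomography of a general $n$-qubit state consumes exponentially many copies. The states that a device can prepare have short descriptions, so one expects them to be cheaper to learn. With entangling measurements this is well understood: a state prepared by $g$ gates can be learned to error $\eps$ from $\widetilde\Theta(g/\eps^2)$ copies~\cite{ZLK}. Such measurements, however, may be harder to perform than the circuit under study. The usual experiment measures each qubit in a random Pauli basis~\cite{CW,GKKT,HKP}, and this paper concerns the sample complexity of that experiment.

The known route goes through marginals. The output of a shallow circuit is the unique ground state of a gapped local Hamiltonian, so its reduced density matrices determine it robustly~\cite{CPF,RF,YW}. Let $k$ be the largest size of a light cone, which is $2^D$ without geometric constraints and $2D$ on a chain. The main theorem of Yu and Wei~\cite{YW} states that
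\begin{align}\label{eq:YW}
\cO\Big(10^k\,\frac{n^2}{\eps^4}\,\log\binom nk\Big)
\end{align}
random Pauli measurements suffice, even when the layout of the circuit is unknown. They obtained the same bound for testing whether a state has depth $D$, and noted a lower bound of $\Omega(n/\eps^2)$ from the tomography of product states. They asked whether $1/\eps^4$ is necessary, and how many Pauli measurements are needed at polynomial circuit complexity.

Later work made the reconstruction computationally efficient on lattices~\cite{HLB,LL,KKR}. For instance, Landau and Liu~\cite{LL} use $\cO(n^4\log n/\eps^4)$ copies at constant depth. To our knowledge, \eqref{eq:YW} has remained the best sample bound for Pauli measurements. A direct improvement meets an obstacle: polynomially many small marginals cannot control the distance from a pure state to an arbitrary state better than by a square root~\cite{YSCZ}. For deep circuits, the best bound we know is the $\widetilde{\cO}(2^n/\eps^2)$ of Grewal, Gupta, He, Sen and Singhal~\cite{GGH}, which holds for all pure states.

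We show that the \textit{same data} contain much more information than \eqref{eq:YW} suggests. On every interaction graph and at every depth,
\begin{align}\label{eq:main}
\cO\Big(\Big(\frac32\Big)^k\,\frac{n^2D}{\eps^2}\,\Big(k+\log\frac{nD}{\eps}\Big)\Big)
\end{align}
copies suffice (Theorem~\ref{thm:tomography}). In each geometry considered in~\cite{YW}, any nonadaptive choice of Pauli bases needs $\Omega((3/2)^kn/(k\eps^2))$ copies (Theorem~\ref{thm:ghz}). On a chain of depth $\log_2n$, for example, the cost drops from about $n^{8.64}/\eps^4$ to about $n^{3.17}/\eps^2$, and it cannot drop below about $n^{2.17}/\eps^2$. At constant depth, a second estimator removes the remaining factor of $n$. The sample complexity is then $\Theta(n/\eps^2)$ on the chain and the square lattice, and $\Theta(n\log n/\eps^2)$ on the complete graph.

These results answer both questions of~\cite{YW} for nonadaptive Pauli measurements. States of polynomial circuit complexity cost $\widetilde\Theta((3/2)^n/\eps^2)$ copies, which is exponential but exponentially less than general pure states cost. The factor $1/\eps^4$ is unnecessary for tomography. It is necessary for testing, where we improve $n^2/\eps^4$ to $n/\eps^4$ at constant depth, up to a logarithm, and prove a matching lower bound (Theorems~\ref{thm:test} and~\ref{thm:testlower}).

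The idea behind \eqref{eq:main} is to \textit{condition} on the outcomes outside a light cone, instead of discarding them. A marginal is mixed, and two orthogonal mixed states on $k$ qubits may take $3^k$ random Pauli measurements to tell apart. A conditional state is pure, and we prove that $\cO((3/2)^k)$ measurements separate any two orthogonal pure states. The proof attaches a flag qubit that records which state is present. As long as the measurements learn nothing about the flag, the flag is unentangled with the next qubit to be measured. That measurement then destroys at most one third of the remaining distinguishability.

Several ingredients have antecedents. Conditioning on most of the qubits is the basis of the certification protocol of Huang, Preskill and Soleimanifar~\cite{HPS}. Gupta, He and O'Donnell~\cite{GHO} track a potential one qubit at a time, using adaptive bases tailored to a known target. It is known that the GHZ phase is hard for fixed local measurements~\cite{JQG}, and that a random Pauli basis sees it with probability $(2/3)^n$; see, for example,~\cite{LJS}. Our lower bound builds on that example, and the new point is that nothing worse can happen. Uniform discrimination bounds for pure states are also known for projective designs~\cite{YXZ}, but a product measurement is not a $2$-design on the whole system.

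\section{Preliminaries}

\subsection{States and distances}

We write $\psi=\op\psi\psi$, and $\rho_s$ for the marginal of $\rho$ on $s\subseteq[n]$. Unit vectors satisfy $\|\psi-\phi\|_1^2=4(1-|\ip\psi\phi|^2)$, and any state $\rho$ satisfies $\|\psi-\rho\|_1^2\le4(1-\tr(\psi\rho))$. For vectors of any length, let
\begin{align*}
\dist(\psi,\phi)^2=\min_\theta\big\|\ket\psi-e^{i\theta}\ket\phi\big\|^2=\ip\psi\psi+\ip\phi\phi-2|\ip\psi\phi|.
\end{align*}
To \textit{learn} a class of states with precision $\eps$ is to output, for each state in the class, an estimate within $\eps$ in the norm $\|\cdot\|_1$ with probability at least $2/3$. Throughout, $0<\eps\le1$ and $n\geq 2$. A tilde on $\cO$ or $\Theta$ hides factors polylogarithmic in the bound.

\subsection{Pauli measurements}

A \textit{Pauli protocol} processes copies one after another, and measures each qubit in the eigenbasis of $\sigma_X$, $\sigma_Y$ or $\sigma_Z$. It is \textit{nonadaptive} if all bases are chosen in advance, possibly at random. It is \textit{adaptive} if the next qubit and its basis may depend on all earlier outcomes.

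Our upper bounds use only the \textit{random Pauli measurement}, whose bases are independent and uniform. Its outcome is one of the $6^n$ products $\ket b=\ket{b_1}\cdots\ket{b_n}$ of Pauli eigenvectors. Put $\psi(b)=3^{-n/2}\ip b\psi$. Then $\sum_b\overline{\psi(b)}\phi(b)=\ip\psi\phi$, and $b$ occurs with probability $|\psi(b)|^2$. The Hellinger distance between outcome distributions is given by
\begin{align*}
\dH(\psi,\phi)^2=\sum_b\big(|\psi(b)|-|\phi(b)|\big)^2 .
\end{align*}
We use this formula for unnormalized vectors too.

\subsection{Circuits and light cones}

Fix a graph on $[n]$ with at least one edge. A layer applies arbitrary two-qubit gates along a matching of the graph, and arbitrary one-qubit gates elsewhere. For $D\ge1$, let $\cC_D$ be the set of states $U\ket0^{\otimes n}$ with $U$ a product of $D$ layers. The learner knows the graph and $D$, but neither the matchings nor the gates.

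The \textit{light cone} $S_i(U)\ni i$ is the set of output qubits reachable from input $i$. Let $k$ be the largest size of a light cone over all depth-$D$ circuits. Then
\begin{enumerate}
\item $k=\min\{n,2^D\}$ on the complete graph;
\item $k=\min\{n,2D\}$ on the chain;
\item $k=\Theta(\min\{n,D^2\})$ on the square lattice, where it is at most the $\gamma_2(D)$ of~\cite{YW}.
\end{enumerate}
The reverse of a circuit is a circuit, so each qubit lies in at most $k$ light cones of $U$.

As in~\cite{YW}, the \textit{parent Hamiltonian} of $\ket\psi=U\ket0^{\otimes n}$ is $\sum_{i=1}^nh_i$ with $h_i=U\op11_iU^\dagger$. The $h_i$ are commuting projectors, $h_i$ acts on $S_i(U)$, and
\begin{align}\label{eq:parent}
h_i\ket\psi=0,\qquad \sum_ih_i\ge I-\psi .
\end{align}

\subsection{Three standard facts}

\begin{fact}[\cite{HHH}]\label{fact:ppt}
A two-qubit state with positive semidefinite partial transpose is a mixture of product states.
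\end{fact}

\begin{fact}[\cite{McD}]\label{fact:mcd}
Let $f$ be a function of $N$ independent random variables that changes by at most $c$ when one variable changes. Then $\Pr(f\ge\E f+u)\le\exp(-2u^2/(Nc^2))$ for $u\ge0$.
\end{fact}

\begin{fact}[\cite{Led}; see {\cite[Section~6.6]{BLM}}]\label{fact:convex}
Let $f$ be convex and $L$-Lipschitz on $[-1,1]^M$, and let $s$ be uniform in $\{\pm1\}^M$. Then $\ln\E e^{\lambda(f(s)-\E f(s))}\le2L^2\lambda^2$ for $\lambda\ge0$.
\end{fact}

\section{Separating Pure States by Random Pauli Measurements}

We first study the measurement of a single qubit. We then iterate over the qubits, and finally turn the resulting inequality into an estimator.

\subsection{An observation about two qubits}

\begin{lemma}\label{lem:step}
Let $\omega$ be a state of two qubits $Q$ and $F$, and let $(x,y,z)$ be the Bloch vector of $F$. Measure $Q$ in a uniformly random Pauli basis, and let $(x',y',z')$ be the Bloch vector of $F$ given the basis and the outcome. Put $g=1-x^2-y^2$ and $g'=1-x'^2-y'^2$. Then
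\begin{align*}
\E g'\ \ge\ g-\frac13\Big(\sqrt g+3\sqrt{\E z'^2}\Big)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Since $g'\ge0$, we may assume $g>0$. Put $r=(x,y)$, and write $v\cdot\sigma=v_1\sigma_X+v_2\sigma_Y$ for $v\in\mathbb R^2$. With $j$ ranging over $X,Y,Z$, expand
\begin{align*}
\omega=\frac14\Big[I\otimes(I+r\cdot\sigma)+\sum_j\sigma_j\otimes(q_jI+t_j\cdot\sigma)+W\otimes\sigma_Z\Big],\qquad W=zI+\sum_jw_j\sigma_j ,
\end{align*}
where $q_j,w_j\in\mathbb R$ and $t_j\in\mathbb R^2$. In basis $j$, the outcome $\pm$ has probability $(1\pm q_j)/2$. With $c_j=t_j-q_jr$, it leaves $F$ with
\begin{align*}
(x',y')=r\pm\frac{c_j}{1\pm q_j},\qquad z'=\frac{z\pm w_j}{1\pm q_j}.
\end{align*}
Thus $z=\E z'$ and $w_j=\E[\pm z'\mid j]$. The operator norm $\zeta=\|W\|$ therefore obeys
\begin{align}\label{eq:zeta}
\zeta=|z|+|w|\le(1+\sqrt3)\sqrt{\E z'^2}\le3\sqrt{\E z'^2}.
\end{align}
If $q_j^2<1$, then $\E[g'\mid j]=g-|c_j|^2/(1-q_j^2)$. This number is nonnegative, so multiplying it by $1-q_j^2$ cannot increase it. Hence $\E[g'\mid j]\ge(1-q_j^2)g-|c_j|^2$, which is trivially true for $q_j^2=1$ as well. Summing over $j$ gives
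\begin{align}\label{eq:sumj}
3\,\E g'\ge(3-|q|^2)\,g-\sum_j|c_j|^2 .
\end{align}

To bound the last sum, we make $\omega$ separable. Let $\theta=\zeta/\sqrt g$ and
\begin{align*}
\Gamma=\frac14\big[\theta\,I\otimes(I+r\cdot\sigma)-W\otimes\sigma_Z\big].
\end{align*}
Each eigenvalue $\mu$ of $W$ gives two eigenvalues $\frac14\big(\theta\pm\sqrt{\theta^2(1-g)+\mu^2}\big)$ of $\Gamma$. They are nonnegative because $\mu^2\le\theta^2g$. So $\widetilde\omega=(\omega+\Gamma)/(1+\theta)$ is a state, and its expansion has no $\sigma_Z$ on $F$. The map $A\mapsto\sigma_XA^{T}\sigma_X$ fixes $I,\sigma_X,\sigma_Y$, so applying it to $F$ leaves $\widetilde\omega$ unchanged. The partial transpose of $\widetilde\omega$ is therefore positive semidefinite, and $\widetilde\omega$ is a mixture of product states by Fact~\ref{fact:ppt}.

Draw a product state from this mixture. Let $u\in\mathbb R^3$ be its Bloch vector on $Q$, and let $v\in\mathbb R^2$ be the first two coordinates of its Bloch vector on $F$. Then $|u|,|v|\le1$, and
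\begin{align*}
\E u=\frac q{1+\theta},\qquad\E v=r,\qquad\operatorname{Cov}(u_j,v)=\frac{c_j}{1+\theta}.
\end{align*}
Applying the Cauchy--Schwarz inequality to each covariance, we obtain
\begin{align*}
\sum_j|c_j|^2\le(1+\theta)^2\;\E|u-\E u|^2\;\E|v-\E v|^2\le\big((1+\theta)^2-|q|^2\big)\,g .
\end{align*}
Now \eqref{eq:sumj} gives $3\,\E g'\ge3g-(1+\theta)^2g=3g-(\sqrt g+\zeta)^2$, and \eqref{eq:zeta} completes the proof.
\end{proof}

\subsection{The inequality for pure states}

\begin{theorem}\label{thm:pure}
Any two vectors $\ket\psi,\ket\phi\in(\mathbb C^2)^{\otimes k}$ satisfy
\begin{align*}
\dist(\psi,\phi)^2\le800\,(3/2)^k\,\dH(\psi,\phi)^2 .
\end{align*}
\end{theorem}

\begin{proof}
By homogeneity, assume $\ip\psi\psi+\ip\phi\phi=1$. Form the state $\ket\psi\ket0_F+\ket\phi\ket1_F$, and measure its first $k$ qubits one by one in random Pauli bases. Let $(x_t,y_t,z_t)$ be the conditional Bloch vector of $F$ after $t$ measurements. This sequence is a martingale. Define $a_t,\lambda\ge0$ by
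\begin{align*}
a_t^2=\E(1-x_t^2-y_t^2),\qquad\lambda^2=\E z_k^2 .
\end{align*}
At the start, $2|\ip\psi\phi|\le1$ gives
\begin{align*}
a_0^2=1-4|\ip\psi\phi|^2\ge1-2|\ip\psi\phi|=\dist(\psi,\phi)^2 .
\end{align*}
At the end, $F$ is in the pure state proportional to $\psi(b)\ket0+\phi(b)\ket1$. Hence $a_k=\lambda$, and
\begin{align*}
\lambda^2=\sum_b\frac{(|\psi(b)|^2-|\phi(b)|^2)^2}{|\psi(b)|^2+|\phi(b)|^2}\le2\,\dH(\psi,\phi)^2 ,
\end{align*}
where outcomes of probability zero are omitted.

Apply Lemma~\ref{lem:step} to the conditional state of qubit $t+1$ and $F$, and average over the first $t$ outcomes. The martingale property gives $\E z_{t+1}^2\le\lambda^2$. By Minkowski's inequality,
\begin{align*}
a_{t+1}^2\ge a_t^2-\frac13(a_t+3\lambda)^2=\frac23\Big(a_t-\frac32\lambda\Big)^2-\frac92\lambda^2 .
\end{align*}
Since $\frac32+\sqrt{27/4}<4.1$, it follows that $a_t\le\sqrt{3/2}\,a_{t+1}+4.1\lambda$, and so
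\begin{align*}
a_t+19\lambda\le\sqrt{3/2}\,\big(a_{t+1}+19\lambda\big).
\end{align*}
Iterating gives $a_0\le20(3/2)^{k/2}\lambda$, which proves the theorem.
\end{proof}

The states $(\ket0^{\otimes k}\pm\ket1^{\otimes k})/\sqrt2$ have identical statistics once some qubit is measured in $\sigma_Z$. They have $\dist^2=2$ and $\dH^2\le2(2/3)^k$, so the theorem is tight up to the constant. Purity is essential: the mixed states $(I\pm\sigma_Z^{\otimes k})/2^k$ are orthogonal, but differ in only one of the $3^k$ bases.

Because the theorem allows unnormalized vectors, it can be applied inside a larger system. For $s\subseteq[n]$ and an outcome $c$ on the qubits outside $s$, define the conditional vector
\begin{align*}
\ket{\psi^c}=3^{-(n-|s|)/2}\,(I_s\otimes\bra c)\ket\psi .
\end{align*}
Every operator $O$ on $s$ satisfies $\sum_c\bra{\psi^c}O\ket{\phi^c}=\bra\psi O\ket\phi$.

\begin{corollary}\label{cor:local}
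If $|s|\le k$, then $\sum_c\dist(\psi^c,\phi^c)^2\le800\,(3/2)^k\,\dH(\psi,\phi)^2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pure} for each $c$, and use $\sum_c\dH(\psi^c,\phi^c)^2=\dH(\psi,\phi)^2$.
\end{proof}

\subsection{From separation to tomography}

The next lemma is the classical argument for estimation in Hellinger distance, which goes back to Le Cam~\cite{LeCam}.

\begin{lemma}\label{lem:mle}
Let $A,p\ge1$ and $B\ge2$. Let $\cC$ be a class of pure states such that $\|\psi-\phi\|_1^2\le A\,\dH(\psi,\phi)^2$ for all $\psi,\phi\in\cC$. Suppose that for every $\tau\in(0,1)$, the class contains a $\tau$-net in trace norm of size at most $(B/\tau)^p$. Then $\cC$ can be learned with precision $\eps$ from $N=\cO\big(Ap\,\eps^{-2}\log(ABp/\eps)\big)$ random Pauli measurements.
\end{lemma}

\begin{proof}
Take $\tau=1/(5\sqrt N)\le\eps/2$, and output a point of the net with the largest likelihood. Let $\psi$ be the true state and $\psi_0$ a net point within $\tau$ of it. Then $\|\psi^{\otimes N}-\psi_0^{\otimes N}\|_1\le\sqrt N\tau=1/5$. At a cost of $1/10$ in probability, we may therefore assume that the data come from $\psi_0$.

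Let $\phi$ be a net point with $\|\phi-\psi_0\|_1\ge\eps/2$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $\phi$ is at least as likely as $\psi_0$ is at most
\begin{align*}
\Big(\sum_b|\psi_0(b)||\phi(b)|\Big)^N=\Big(1-\frac12\dH(\psi_0,\phi)^2\Big)^N\le e^{-N\eps^2/(8A)} .
\end{align*}
For the stated $N$, the union bound over $(5B\sqrt N)^p$ points is at most $1/10$. Outside this event, the output is within $\eps/2+\tau\le\eps$ of $\psi$.
\end{proof}

\section{A linear stability property of gapped ground states}

The marginals of a gapped ground state control the global state up to a square root~\cite{CPF,YW}. We show that, among pure states, the full outcome distribution controls it linearly. The frustration-free case is the one needed for circuits.

\begin{lemma}\label{lem:ground}
Let $H=\sum_{i=1}^mH_i$, where $0\le H_i\le I$ acts on a set $s_i$ of at most $k$ qubits. Suppose that $H$ has a unique ground state $\ket\psi$ and gap at least $\Delta$. Let $\ket\phi$ be any pure state, and put $\eta^2=800(3/2)^k\dH(\psi,\phi)^2$.
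\begin{enumerate}
\item If $H_i\ket\psi=0$ for all $i$, then $\|\psi-\phi\|_1^2\le4m\eta^2/\Delta$.
\item In general, $\|\psi-\phi\|_1^2\le144\,m^3\eta^2/\Delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ket\xi=(I-\psi)\ket\phi$ and $\nu=\sqrt{\ip\xi\xi}$, so that $\|\psi-\phi\|_1=2\nu$. For an outcome $c$ outside $s_i$, let $f_i(c)\ket{\psi^c}$ be the orthogonal projection of $\ket{\xi^c}$ onto the span of $\ket{\psi^c}$, with $f_i(c)=0$ if $\ket{\psi^c}=0$. The vectors $\ket{\xi^c}$ and $\ket{\phi^c}$ have the same distance from this span, and that distance is at most $\dist(\psi^c,\phi^c)$. By Corollary~\ref{cor:local}, and because projections do not increase length,
\begin{align}\label{eq:proj}
\sum_c\big\|\ket{\xi^c}-f_i(c)\ket{\psi^c}\big\|^2\le\eta^2,\qquad\sum_c|f_i(c)|^2\ip{\psi^c}{\psi^c}\le\nu^2 .
\end{align}

(1) Here $H_i\ket{\psi^c}=0$, so \eqref{eq:proj} gives $\bra\xi H_i\ket\xi\le\eta^2$. Hence $\Delta\nu^2\le\bra\xi H\ket\xi\le m\eta^2$.

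(2) Put $\widetilde H_i=H_i-\tr(H_i\psi)I$ and $\ket{\kappa_i}=\widetilde H_i\ket\psi$. Then $\|\widetilde H_i\|\le1$ and $\sum_i\ket{\kappa_i}=0$. Regard $f_i$ as a function of the full outcome $b$. By \eqref{eq:proj}, replacing $\ket{\xi^c}$ with $f_i(c)\ket{\psi^c}$ changes $\sum_c\bra{\xi^c}\widetilde H_i\ket{\xi^c}$ by at most $2\eta\nu$. Therefore
\begin{align}\label{eq:frustrated}
\Delta\nu^2\le\sum_i\bra\xi\widetilde H_i\ket\xi\le2m\eta\nu+\sum_i\sum_b|f_i(b)|^2\,\overline{\psi(b)}\,\kappa_i(b).
\end{align}
Let $w(b)=\min_i|f_i(b)|$ and $e(b)=\max_i|\xi(b)-f_i(b)\psi(b)|$. Since $\sum_i\kappa_i(b)=0$, we may replace $|f_i(b)|^2$ by $|f_i(b)|^2-w(b)^2$ in \eqref{eq:frustrated}. The triangle inequality gives $(|f_i(b)|-w(b))|\psi(b)|\le2e(b)$, and so
\begin{align*}
0\le\big(|f_i(b)|^2-w(b)^2\big)|\psi(b)|\le4e(b)|f_i(b)| .
\end{align*}
By \eqref{eq:proj}, we have $\sum_be(b)^2\le m\eta^2$ and
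\begin{align*}
\sum_b|f_i(b)\kappa_i(b)|^2=\sum_c|f_i(c)|^2\,\big\|\widetilde H_i\ket{\psi^c}\big\|^2\le\nu^2 .
\end{align*}
By Cauchy--Schwarz, the double sum in \eqref{eq:frustrated} is at most $4m^{3/2}\eta\nu$. Hence $\Delta\nu\le6m^{3/2}\eta$.
\end{proof}

\begin{corollary}
Let $\Delta\le1$. The unique ground state of an unknown $k$-local Hamiltonian with $m$ terms $0\le H_i\le I$ and gap at least $\Delta$ can be learned with precision $\eps$ from
\begin{align*}
\cO\Big(\frac{6^km^4}{\Delta^2\eps^2}\Big(k+\log\frac{nm}{\Delta\eps}\Big)\Big)
\end{align*}
random Pauli measurements.
\end{corollary}

\begin{proof}
The ground states of two such Hamiltonians satisfy
\begin{align*}
\Delta(1-|\ip\psi{\psi'}|^2)\le\tr(H\psi')-\tr(H\psi)\le2\|H-H'\| .
\end{align*}
Group the Hamiltonians by their supports and by their $m4^k$ Pauli coefficients, rounded to multiples of $\Delta\tau^2/(8m4^k)$. One ground state from each group gives a $\tau$-net. So Lemma~\ref{lem:mle} applies with $p=\cO(m4^k)$, $B=\cO(nm4^k/\Delta)$ and $A=\cO((3/2)^km^3/\Delta^2)$.
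\end{proof}

The corresponding bound in~\cite{YW} is $\widetilde\cO(10^km^2/(\Delta^2\eps^4))$. Ours has the optimal power of $\eps$ but a higher power of $m$. For circuits there is no such trade.

\section{Learning states of bounded circuit depth}

We give two stability bounds for the output of a circuit. The first holds against every pure state. The second holds against other circuit outputs, and uses marginals on the following enlarged light cones.

\begin{definition}
For depth-$D$ circuits $U$ and $V$, let
\begin{align*}
J_i=\{j:S_j(V)\cap S_i(U)\ne\emptyset\},\qquad R_i=\bigcup_{j\in J_i}S_j(V).
\end{align*}
\end{definition}

We have $S_i(U)\subseteq R_i$, $|J_i|\le k^2$ and $|R_i|\le k^3$. Moreover, $R_i$ lies in the ball of radius $3D$ around $i$.

\begin{theorem}\label{thm:stable}
Let $\ket\psi=U\ket0^{\otimes n}\in\cC_D$, with parent Hamiltonian $\sum_ih_i$.
\begin{enumerate}
\item Every pure state $\ket\phi$ satisfies $\|\psi-\phi\|_1^2\le3200\,n\,(3/2)^k\,\dH(\psi,\phi)^2$.
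\item Every $\ket\phi=V\ket0^{\otimes n}\in\cC_D$ satisfies
\begin{align*}
\frac14\|\psi-\phi\|_1^2\le\sum_{i=1}^n\tr(h_i\phi)\le\sum_{i=1}^n\|\psi_{R_i}-\phi_{R_i}\|_1^2 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:ground}(1) with $m=n$ and $\Delta=1$. The first inequality of part 2 follows from \eqref{eq:parent}.

For the second, put $e_i=\tr(h_i\phi)$ and $\Pi=\prod_{j\in J_i}V\op00_jV^\dagger$. This projector acts on $R_i$ and fixes $\ket\phi$. The operator $V^\dagger h_iV$ acts only on $J_i$, so $\Pi h_i\Pi=e_i\Pi$. (This is the local indistinguishability condition of~\cite{BHM}, in its simplest case.) Since $h_i$ is a projector, $\|h_i\Pi\|=\sqrt{e_i}$. The operator $h_i\Pi$ has expectation $e_i$ in $\phi$ and expectation $0$ in $\psi$. Therefore
\begin{align*}
e_i=\tr\big[h_i\Pi\,(\phi_{R_i}-\psi_{R_i})\big]\le\sqrt{e_i}\;\|\phi_{R_i}-\psi_{R_i}\|_1 ,
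\end{align*}
which gives $e_i\le\|\phi_{R_i}-\psi_{R_i}\|_1^2$.
\end{proof}

By part 2, marginals with error $\eps/(2\sqrt n)$ identify a state within $\cC_D$ up to $\eps$. Against arbitrary states, the bound of~\cite{YW} requires error $\eps^2/(4n)$.

\subsection{Tomography}

\begin{theorem}\label{thm:tomography}
On any graph, each of the following numbers of random Pauli measurements suffices to learn $\cC_D$ with precision $\eps$ and to output a depth-$D$ circuit for the estimate:
\begin{enumerate}
\item $\cO\big((3/2)^k\,n^2D\,\eps^{-2}\,(k+\log(nD/\eps))\big)$;
\item $\cO\big((3/2)^n\,nD\,\eps^{-2}\,(n+\log(D/\eps))\big)$;
\item $\cO\big(10^K\,n\,\eps^{-2}\big)$, where $K$ is the largest size of a ball of radius $3D$;
\item $\cO\big(k^3\,10^{k^3}\,n\log n\;\eps^{-2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are at most $n^{nD}$ choices of matchings, and a circuit has at most $nD$ gates. Each gate can be approximated within $\tau/(2nD)$ in operator norm from a fixed set of $\cO(nD/\tau)^{32}$ unitaries. Hence $\cC_D$ has nets as in Lemma~\ref{lem:mle}, with $p,B=\cO(nD)$. Bound 1 follows from Theorem~\ref{thm:stable}(1). Bound 2 follows from Theorem~\ref{thm:pure} on all $n$ qubits, since $\|\psi-\phi\|_1\le2\dist(\psi,\phi)$.

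For the other two bounds, we fix families $\cR_i$ of at most $L$ sets, each of size at most $K$, such that every possible $R_i$ is contained in a member of $\cR_i$. For bound 3, $\cR_i$ consists of the ball of radius $3D$ around $i$, and $L=1$. For bound 4, it consists of all sets of size $K=\min\{n,k^3\}$, and $L\le n^K$. On tuples $X=(X_R)$ of matrices, define the seminorm
\begin{align*}
\loc X^2=\sum_{i=1}^n\max_{R\in\cR_i}\|X_R\|_1^2 .
\end{align*}
We identify a state with its tuple of marginals.

Let $\rho$ be any state. Given $N$ outcomes, let $\hat\rho_R$ be the average of $\bigotimes_{j\in R}(3\op{b_j}{b_j}-I)$. This is the usual unbiased estimator of $\rho_R$~\cite{GKKT,HKP}, and we bound its error as in~\cite{YW}. Each summand has Hilbert--Schmidt norm $5^{|R|/2}$. So $\|\hat\rho_R-\rho_R\|_2$ has mean at most $\sqrt{5^K/N}$, and one sample changes it by at most $2\cdot5^{K/2}/N$. Fact~\ref{fact:mcd} and $\|\cdot\|_1\le2^{K/2}\|\cdot\|_2$ give
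\begin{align*}
\Pr\Big(\|\hat\rho_R-\rho_R\|_1\ge(1+u)\sqrt{10^K/N}\Big)\le e^{-u^2/2}.
\end{align*}
A union bound over $\cR_i$ and integration yield $\E\loc{\hat\rho-\rho}^2=\cO(10^Kn\log(2L)/N)$. By Markov's inequality, $N=\cO(10^Kn\log(2L)/\eps^2)$ copies give $\loc{\hat\rho-\rho}\le\eps/24$ with probability at least $9/10$.

Output a state $\hat\psi$ in the compact set $\cC_D$ that minimizes $\loc{\hat\rho-\hat\psi}$. On the event above, every $\psi\in\cC_D$ satisfies
\begin{align}\label{eq:fit}
\loc{\hat\psi-\psi}\le2\loc{\hat\rho-\psi}\le\frac\eps{12}+2\sqrt n\,\|\rho-\psi\|_1 .
\end{align}
When $\rho=\psi$, Theorem~\ref{thm:stable}(2) gives $\|\hat\psi-\psi\|_1\le2\loc{\hat\psi-\psi}\le\eps/6$.
\end{proof}

\subsection{Testing the depth of a state}

We keep the two cases of the testing problem in~\cite{YW}. The saving comes from learning a single candidate first, and then measuring its energy.

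\begin{theorem}\label{thm:test}
Let $N_0$ be the smaller of bounds 3 and 4 in Theorem~\ref{thm:tomography}. For an unknown state $\rho$, possibly mixed, $\cO(N_0+k^29^kn/\eps^4)$ random Pauli measurements distinguish the following cases with probability at least $2/3$:
\begin{enumerate}
\item $\|\rho-\psi\|_1<\eps^2/(12n)$ for some $\psi\in\cC_D$;
\item $\|\rho-\psi\|_1>\eps$ for all $\psi\in\cC_D$.
\end{enumerate}
At constant depth this is $\cO(n/\eps^4)$ on graphs of bounded degree, and $\cO(n/\eps^4+n\log n/\eps^2)$ on any graph.
\end{theorem}

\begin{proof}
Use $\cO(N_0)$ copies to find $\hat\psi$ satisfying \eqref{eq:fit} with probability at least $9/10$. Let $H=\sum_ih_i$ be the parent Hamiltonian of $\hat\psi$, with light cones $S_i$, and put $E=\tr(H\rho)$.

In case 1, \eqref{eq:fit} gives $\loc{\hat\psi-\psi}\le\eps/4$, so $\tr(H\psi)\le\eps^2/16$ by Theorem~\ref{thm:stable}(2). Since $0\le H\le nI$, we get $E\le\eps^2/16+\eps^2/24<\eps^2/8$. In case 2, \eqref{eq:parent} gives $E\ge1-\tr(\hat\psi\rho)>\eps^2/4$.

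On each of $N$ fresh copies, compute $Y=\sum_iY_i$, where
\begin{align*}
Y_i=\tr\Big[h_i\bigotimes_{j\in S_i}(3\op{b_j}{b_j}-I)\Big].
\end{align*}
Then $\E Y=E$ and $|Y_i|\le3^k$. If $S_i$ and $S_j$ are disjoint, then $\E Y_iY_j=\tr(h_ih_j\rho)\le\tr(h_i\rho)$. At most $nk^2$ ordered pairs of light cones intersect. Hence $\E Y^2\le nE+nk^29^k$.

Declare case 1 if the average of $Y$ is below $3\eps^2/16$. An error requires a deviation of at least $\max\{E,\eps^2\}/16$. By Chebyshev's inequality, this has probability $\cO(k^29^kn/(N\eps^4))$, which is at most $1/10$ for a suitable $N=\cO(k^29^kn/\eps^4)$.
\end{proof}

\section{Lower bounds for Pauli measurements}

Let $\ket{a_0}$ and $\ket{a_1}$ be the eigenvectors of $(\sigma_X+\sigma_Y+\sigma_Z)/\sqrt3$ with eigenvalues $1$ and $-1$. They look the same in all three Pauli bases: the measured sign has mean $1/\sqrt3$ for $\ket{a_0}$ and mean $-1/\sqrt3$ for $\ket{a_1}$.

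The first two bounds use the methods of Assouad and Fano~\cite{BYu}, with a common decoding step. Suppose that two members of a family of pure states have squared overlap at most $e^{-d\delta^2}$ whenever their labels differ in $d$ places. Given an estimate with error at most $\eps\le1/5$, take the nearest member of the family. It is within $2\eps$ of the true state, so $1-e^{-d\delta^2}\le\eps^2$. Its label is therefore wrong in
\begin{align}\label{eq:decode}
d\le2\eps^2/\delta^2
\end{align}
places.

\subsection{GHZ states and the base $3/2$}

\begin{theorem}\label{thm:ghz}
Let $\eps\le1/5$. Suppose that the graph contains $\ell$ disjoint sets of size $k$, each of which is a light cone of some depth-$D$ circuit. To learn $\cC_D$ with precision $\eps$,
\begin{enumerate}
\item a nonadaptive Pauli protocol needs at least $(3/2)^k\,\ell/(500\eps^2)$ copies;
\item an adaptive Pauli protocol needs at least $(3/2)^{k/2}\,\ell/(1000\eps^2)$ copies.
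\end{enumerate}
One can take $\ell=\lfloor n/k\rfloor$ on the complete graph and the chain, and $\ell=\Omega(n/k)$ on the square lattice.
\end{theorem}

\begin{proof}
The values of $\ell$ come from dividing the qubits into groups, intervals, or boxes of side $2D+1$. If the square lattice is smaller than one box, then $k=\Omega(n)$ and $\ell=1$ suffices.

Put $\delta^2=20\eps^2/\ell<1$. For a uniformly random $s\in\{\pm1\}^\ell$, place the $i$-th set in the state
\begin{align*}
\Big(\bigotimes_jV_j\Big)\frac{\ket0^{\otimes k}+e^{\mathrm i s_i\delta}\ket1^{\otimes k}}{\sqrt2},
\end{align*}
where the one-qubit unitaries $V_j$ are chosen below. Leave the other qubits in $\ket0$. This state lies in $\cC_D$. Indeed, as in~\cite{YW}, keep only the gates that add a new qubit to a light cone and make them CNOT gates. The one-qubit unitaries can be absorbed into these gates.

Labels that differ in $d$ places give squared overlap $\cos^{2d}\delta\le e^{-d\delta^2}$. By \eqref{eq:decode}, a successful estimate yields at most $\ell/10$ wrong signs. The expected number of wrong signs is thus at most $(\frac23\cdot\frac1{10}+\frac13)\ell=0.4\ell$.

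Reveal the $V_j$, the protocol's random choices, and all signs except $s_i$. Let $\tau_i$ be the expected total variation distance between the data for $s_i=1$ and for $s_i=-1$. Any guess of $s_i$ is wrong with probability at least $(1-\tau_i)/2$. So $\tau_i\ge1/5$ for some $i$, and it remains to bound $\tau_i$ for $N$ copies.

(1) Let the $V_j$ be independent uniform powers of a unitary that permutes $\sigma_X,\sigma_Y,\sigma_Z$ cyclically. A copy carries no information about $s_i$ if some qubit $j$ of the $i$-th set is measured in $V_j\sigma_ZV_j^\dagger$. The number $N_i$ of remaining copies has mean $N(2/3)^k$. Hence
\begin{align*}
\tau_i\le\E\sqrt{1-\cos^{2N_i}\delta}\le\delta\sqrt{N(2/3)^k}.
\end{align*}

(2) Let every $V_j$ map $\ket0,\ket1$ to $\ket{a_0},\ket{a_1}$. The other sets are in known states, so their outcomes can be simulated with private randomness, which we fix. One copy of the $i$-th set is then measured along a decision tree with $2^k$ leaves $\ket b$. Put $\alpha_b=\ip b{a_0^{\otimes k}}$ and $\beta_b=\ip b{a_1^{\otimes k}}$. Every leaf satisfies $|\alpha_b\beta_b|=6^{-k/2}$ and
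\begin{align*}
\big||\alpha_b+e^{\mathrm i\delta}\beta_b|-|\alpha_b+e^{-\mathrm i\delta}\beta_b|\big|\le2\delta\min\{|\alpha_b|,|\beta_b|\}.
\end{align*}
The squared Hellinger distance for one copy is thus at most $2\delta^2\,2^k6^{-k/2}=2\delta^2(2/3)^{k/2}$. Equivalently, the two outcome distributions $P_\pm$ have affinity $\sum_b\sqrt{P_+(b)P_-(b)}\ge1-\delta^2(2/3)^{k/2}$. This holds after every history, so the affinity of the full transcripts is at least the $N$-th power of that bound. Hence $\tau_i^2\le2N\delta^2(2/3)^{k/2}$.

In both cases, $\tau_i\ge1/5$ gives the stated bound.
\end{proof}

In the three geometries, for constant $\eps$ and polynomial $D$, polynomially many Pauli measurements therefore suffice \textit{if and only if} $k=\cO(\log n)$, even with adaptivity. At the other extreme, we may combine the case $k=n$ with Theorem~\ref{thm:tomography}(2).

\begin{corollary}
Let $\eps\le1/5$. On the complete graph with $\lceil\log_2n\rceil\le D\le\operatorname{poly}(n)$, the sample complexity of learning $\cC_D$ by nonadaptive Pauli measurements is $\widetilde\Theta((3/2)^n/\eps^2)$.
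\end{corollary}

\subsection{The cost of an unknown layout}

At constant depth, Theorems~\ref{thm:tomography}(3) and~\ref{thm:ghz} give $\Theta(n/\eps^2)$ on the chain and the square lattice. On the complete graph, the logarithm in Theorem~\ref{thm:tomography}(4) is needed.

\begin{theorem}
Let $\eps\le1/5$. On the complete graph, any Pauli protocol that learns $\cC_1$ with precision $\eps$, adaptive or not, uses $\Omega(n\log n/\eps^2)$ copies.
\end{theorem}

\begin{proof}
Put $\ell=\lfloor n/2\rfloor$ and $\delta^2=4\eps^2/\ell$. For a uniformly random permutation $\pi$ of $[\ell]$, place each pair $(i,\ell+\pi(i))$ in the state $\cos\delta\ket{a_0a_0}+\sin\delta\ket{a_1a_1}$. A leftover qubit is set to $\ket{a_0}$.

In the overlap of the states labeled $\pi$ and $\pi'$, a cycle of $\pi^{-1}\pi'$ of length $c\ge2$ contributes the factor
\begin{align*}
\cos^{2c}\delta+\sin^{2c}\delta\le(\cos^4\delta+\sin^4\delta)^{c/2}\le e^{-c\delta^2/2},
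\end{align*}
where we used $\delta\le1/2$. By \eqref{eq:decode}, a successful estimate yields a permutation that agrees with $\pi$ in at least $\ell/2$ places. A guess independent of $\pi$ does so with probability at most $1/\lceil\ell/2\rceil!$. By Fano's inequality, the mutual information between $\pi$ and the data is at least $\frac23\ln(\lceil\ell/2\rceil!)-\ln2=\Omega(n\log n)$.

Every Pauli eigenvector has squared overlap at least $1/5$ with $\ket{a_0}$. So, given $\pi$ and the past, the next qubit to be measured is within $\cO(\delta)$ of $\ket{a_0}$, whether or not its partner has been measured. Each measured qubit thus adds $\cO(\delta^2)$ to the relative entropy of the data with respect to the data from $\ket{a_0}^{\otimes n}$. The mutual information is at most the average of this relative entropy over $\pi$, which is $\cO(Nn\delta^2)=\cO(N\eps^2)$.
\end{proof}

\subsection{Testing needs $1/\eps^4$}

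\begin{theorem}\label{thm:testlower}
Fix $D$ and $\alpha>0$. Let $n$ be sufficiently large and $n^{-\alpha}\le\eps\le1/(50k^2)$. On any graph, a Pauli protocol that distinguishes the two cases of Theorem~\ref{thm:test} uses $\Omega(n/\eps^4)$ copies. This holds for adaptive protocols, and even if $\rho$ is promised to be pure.
\end{theorem}

\begin{proof}
For $T\subseteq[n]$, let $\ket T$ be the product state with $\ket{a_1}$ on $T$ and $\ket{a_0}$ elsewhere. Put $w=\lceil12\alpha\rceil+5$, $M=\binom nw$ and $t=36k^2\eps^2$. We compare $\ket\emptyset\in\cC_D$ with
\begin{align*}
\ket{\phi_s}=\sqrt{1-t}\,\ket\emptyset+\sqrt{\frac tM}\sum_{|T|=w}s_T\ket T ,
\end{align*}
where $s$ is uniform in $\{\pm1\}^M$.

\textit{Every $\phi_s$ is far from $\cC_D$.} Let $\psi\in\cC_D$. Take any set $A$ of $\lfloor n/(2k^2)\rfloor$ qubits, and let $B$ consist of the qubits that share no light cone with a qubit of $A$. Then $|B|\ge n/2$ and $\psi_{A\cup B}=\psi_A\otimes\psi_B$. Let $\Pi_A$ project onto the span of the $\ket T$ with $T\cap A\ne\emptyset$, and define $\Pi_B$ likewise. Independence gives
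\begin{align*}
\|\Pi_A\Pi_B\ket\psi\|=\|\Pi_A\ket\psi\|\,\|\Pi_B\ket\psi\| .
\end{align*}
In contrast, $\Pi_A\ket{\phi_s}$ and $\Pi_B\ket{\phi_s}$ have norm at most $\sqrt t$, while
\begin{align*}
\|\Pi_A\Pi_B\ket{\phi_s}\|^2\ge t\,\frac{|A||B|}{n^2}\ge\frac t{9k^2}=4\eps^2 .
\end{align*}
If $\|\psi-\phi_s\|_1\le\eps$, then $\dist(\psi,\phi_s)\le\eps$, and so $2\eps-\eps\le(\sqrt t+\eps)^2\le49k^2\eps^2$. This contradicts $\eps\le1/(50k^2)$.

\textit{A random $\phi_s$ looks like its average.} Fix the protocol's random choices, and assume that it uses $N\le n/\eps^4$ copies. Let
\begin{align*}
\bar\rho=\E\phi_s=(1-t)\op\emptyset\emptyset+\frac tM\sum_{|T|=w}\op TT .
\end{align*}
For $0\le O\le I$, the function $s\mapsto\tr(O\phi_s)$ is convex and $2/\sqrt M$-Lipschitz on $[-1,1]^M$. Let $\mu$ be a distribution on signs with relative entropy $\kappa$ from the uniform one. Fact~\ref{fact:convex} and the variational formula for relative entropy give
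\begin{align*}
\frac12\|\E_\mu\phi_s-\bar\rho\|_1\le\inf_{\lambda>0}\frac{\kappa+8\lambda^2/M}{\lambda}=\sqrt{32\kappa/M}.
\end{align*}
Take $\mu$ to be the posterior after $j$ copies. The next outcome is distributed as if the state were $\E_\mu\phi_s$. The mean of $\kappa$ is the mutual information between $s$ and $nj$ bits, so it is at most $nN$. Summing over the copies, the transcripts for a random $\phi_s$ and for $\bar\rho$ have total variation distance at most $N\sqrt{32nN/M}$. This is $o(1)$, because $nN^3\le n^{4+12\alpha}$.

\textit{The average looks like $\ket\emptyset$.} For mixtures of the states $\ket T$, the law of the $n$ measured signs does not depend on the bases, so adaptivity plays no role. The sign distributions $P_0,P_1$ of $\ket{a_0},\ket{a_1}$ satisfy $\sum_xP_1(x)^2/P_0(x)=3$. For one copy, the $\chi^2$-divergence of $\bar\rho$ from $\ket\emptyset$ is therefore
\begin{align*}
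t^2\big(\E\,3^{|T\cap T'|}-1\big)\le t^2\,3^ww^2/n ,
\end{align*}
where $T,T'$ are independent uniform sets of size $w$. Relative entropy is at most $\chi^2$-divergence, so by Pinsker's inequality the transcripts have total variation distance $\cO(\sqrt{N\eps^4/n})$.

A successful test needs total variation distance at least $1/3$ between $\ket\emptyset$ and a random $\phi_s$. Hence $N=\Omega(n/\eps^4)$.
\end{proof}

\section{Conclusion and Discussion}

For nonadaptive Pauli measurements, each qubit in a light cone multiplies the cost of tomography by $3/2$, and the precision enters as $1/\eps^2$. The GHZ state, which shows in~\cite{YW} that marginals must cover a whole light cone, also fixes this rate. The factor $1/\eps^4$ is the price of checking the depth promise, and a learner who trusts the promise does not pay it.

Our bounds match at constant depth, and they match up to logarithmic factors when a light cone covers the system. In between, they differ by a factor $n\cdot\operatorname{poly}(k,D,\log(n/\eps))$. We have not shown that the base $3/2$ and linear growth in $n$ can be attained together. Removing the factor $n$ from Theorem~\ref{thm:stable}(1), for pairs of circuit outputs, would settle this. For adaptive Pauli protocols, the optimal base lies between $\sqrt{3/2}$ and $3/2$, and we do not know its value.

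Finally, the results concern samples rather than running time. Both estimators search over circuits, and the likelihood estimator relies on the state being very nearly pure. It would be useful to reach the same rates with the efficient reconstruction methods of~\cite{LL,KKR}, and to find how the base changes as noise is added.

\end{document}
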